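\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\MI}{{\rm MI}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\blev}{\boldsymbol{\ell}}

\begin{document}
\title{Tight Bounds for Estimating the Number of Defective Items
with Non-Adaptive Sum Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that each defective item among $n$ items carries an unknown load
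between $1$ and $R$, and that the other items carry load $0$. A {\it sum test}
returns the exact total load of a chosen subset. It is at least as informative
as an ordinary group test, for which non-adaptive randomized estimation of the
number of defective items within a constant factor is known to take
$\Theta(\log n)$ tests.

We determine how much of this lower bound survives for sum tests. Fix an
estimation factor $\alpha>1$ and success probability $2/3$. For real loads
there is a threshold at $(R+1)^2/(4R)=\alpha$. If $R$ is below the threshold
and bounded away from it, then $O(1)$ non-adaptive randomized tests suffice.
If $R$ is above it and bounded away from it, then
$$\Theta\left(\log n\cdot
\min\left\{1,\frac{\log R}{\log\log n}\right\}\right)$$
tests are necessary and sufficient. For integer loads the same holds with the
threshold $\lfloor (R+1)^2/4\rfloor/R=\alpha$ and with $\log\log R$ in place
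of $\log R$.

Thus the $\Omega(\log n)$ bound extends to exact sums of real loads in
$[1,\log n]$. For a fixed $R$ above the threshold, the older bound
$\log n/\log\log n$ is the true complexity. We also obtain tight bounds for
tests with bounded integer coefficients.
\end{abstract}

\section{Introduction}
Consider a set $X$ of $n$ items and an unknown subset $I\subseteq X$ of $d$
defective items. An ordinary group test~\cite{D43} reports whether a chosen set
$Q\subseteq X$ meets $I$. An algorithm is {\it non-adaptive} if it selects all
its tests before it sees any answer. It {\it $\alpha$-estimates} $d$ if it
returns an integer $D$ with $d\le D\le\alpha d$. Throughout, $\alpha>1$ is a
constant, and algorithms are non-adaptive, randomized, and correct with
probability at least $2/3$.

For ordinary tests, the order of the complexity is known. The algorithms of
Damaschke and Sheikh Muhammad~\cite{DM10b} and Bshouty~\cite{B19} use
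$O(\log n)$ tests, and this was conjectured to be optimal~\cite{DM10}. Ron and
Tsur~\cite{RT16} and Bshouty~\cite{B19} proved the lower bound
$\Omega(\log n/\log\log n)$. Bshouty~\cite{B23} raised it to
$\Omega(\log n/\log^{[k]}n)$ for every constant $k$, where $\log^{[k]}$ is the
$k$ times iterated logarithm. Bshouty, Cheung, Harcos, Hatami and
Ostuni~\cite{BCHHO} then proved $\Omega(\log n)$.

The order of this bound cannot be raised further, but one can ask whether it
holds against more informative tests. If a test returns $|Q\cap I|$, one test
is enough. A quantitative assay, however, measures the amount of a substance in
a pool, and different defective items contribute different amounts. We
therefore give each defective item an unknown {\it load} $x_i$ from a known set
$S$, and let a {\it sum test} $Q$ return $\sum_{i\in Q\cap I}x_i$ exactly. We
study {\it real loads}, $S=[1,R]$, and {\it integer loads},
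$S=\{1,\ldots,R\}$, where $R$ may depend on $n$.

The complexity is governed by the following two parameters.
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
S&\kappa(S)&\lambda(S)\\ \hline
{[1,R]}&(R+1)^2/(4R)&\log(2R)\\
\ \{1,\ldots,R\}\ &\ \lfloor (R+1)^2/4\rfloor/R\ &\ \log\log(4R)\
\end{array}$$
Let $\epsilon>0$ be any constant. We prove that $O(1)$ sum tests suffice if
$\kappa(S)\le\alpha-\epsilon$, and that the optimal number of sum tests is
\begin{equation}\label{mainbound}
\Theta\left(\log n\cdot\min\left\{1,\frac{\lambda(S)}{\log\log n}\right\}\right)
\end{equation}
if $\kappa(S)\ge\alpha+\epsilon$. We do not determine the complexity when
$\kappa(S)$ equals $\alpha$ or tends to it.

For example, take $\alpha=2$ and real loads. The complexity is $O(1)$ for every
fixed $R<3+2\sqrt2$, and it is $\Theta(\log n/\log\log n)$ for every fixed
$R>3+2\sqrt2$. In the second case, the bound of~\cite{RT16,B19} remains true
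for sum tests, while its improvements in~\cite{B23,BCHHO} fail. For a constant
$k\ge3$ and $\log R=\log\log n/\log^{[k]}n$, the complexity is
$\Theta(\log n/\log^{[k]}n)$, which is the bound of~\cite{B23}. Once
$R\ge(\log n)^{\Omega(1)}$, it is $\Theta(\log n)$, so exact sums save only a
constant factor over one-bit answers. Since a sum test determines the answer to
the ordinary test, this last case strengthens the $\Omega(\log n)$ bound
of~\cite{BCHHO}.

We prove (\ref{mainbound}) in a more general form. If a test may multiply each
load by an integer coefficient between $0$ and $B$, then for
$\kappa(S)\ge\alpha+\epsilon$ the optimal number of tests is
\begin{equation}\label{general}
\Theta\left(1+\log n\cdot
\min\left\{1,\frac{\lambda(S)}{\log(B\log n)}\right\}\right).
\end{equation}
This is the number of rows that a linear sketch with such entries needs in
order to estimate the support size of a vector in $(S\cup\{0\})^n$. For data
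streams, support size has been studied mainly in terms of bits. For a constant
factor and polynomially bounded streams with deletions, Kane, Nelson and
Woodruff~\cite{KNW10} use $O(\log n\log\log n)$ bits, and Woodruff and
Yang~\cite{WY19} give a matching lower bound. The answer to one row is then an
integer of order $\log n$ bits, so counting bits yields only
$\Omega(\log\log n)$ rows. For integer loads with $R=n$, (\ref{general}) shows
that the number of rows is $\Theta(\log\log n)$ when $B=n$ and $\Theta(\log n)$
when $B=1$. In compressed sensing, Lopes~\cite{L13} estimates the lower bound
$\|x\|_1^2/\|x\|_2^2$ on the support size with $O(1)$ measurements. Our
threshold shows that $o(\log n/\log\log n)$ sum tests cannot guarantee a
better constant factor than these two norms do.

The next subsection compares our method with the earlier ones. Section~2 fixes
notation. Section~3 proves the lower bound, and Section~4 proves the upper
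bounds.

\subsection{Old and New Techniques}

\subsubsection{Old Technique:}
For a random set of $d$ defective items, an ordinary test is almost surely
negative if its size is far below $n/d$, and almost surely positive if its size
is far above $n/d$. The proof in~\cite{B19} finds a window of sizes that
contains no test and chooses $d$ accordingly. The proof in~\cite{B23} finds a
window with few tests and recurses inside it. The proof in~\cite{BCHHO} couples
neighboring scales of $d$, and shows that each test separates only $O(1)$ such
pairs in expectation. Recently, Bshouty~\cite{B26} obtained a tight bound for
finding some of the defective items by showing that the entropy of one answer,
summed over all scales, is $O(1)$.

All these proofs use the fact that an answer is predictable at most scales.
This is false for sum tests. A large test has an answer of high entropy, which
carries information about both $\sum x_i$ and $\sum x_i^2$.

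\subsubsection{New Technique:}
We take two distributions of loads with the same first two moments, whose
numbers of defective items differ by a factor greater than $\alpha$. They exist
when $\kappa(S)>\alpha$. Moment matching is a familiar tool in lower bounds for
support size~\cite{RRSS09}. To both distributions we add some defective items
with random loads, which we call {\it masks}. The masks act as noise on the
answers. We then pass from one distribution to the other one item at a time, as
in Lindeberg's proof of the central limit theorem.

Let $a_i$ be the column of item $i$ in the matrix of the $s$ tests. Let
$\tau_i$ be the total variation distance between the noise and its shift by
$a_i$. Because two moments agree, the cost of replacing item $i$ is
proportional to $\tau_i^3$. Summing over the scales of $d$ amounts to listing
the items in random order and letting the predecessors of $i$ be its masks. It
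follows that a correct algorithm has $\sum_i\tau_i^3=\Omega(\log n)$ for some
matrix and some order.

The main step is an upper bound on $\sum_i\tau_i^3$ that does not depend on
$n$. Suppose the noise of each mask is a fair bit. Any $N$ items then generate
at most $s\ln(N+1)$ entropy in the answers, and item $i$ contributes at least
$\tau_i^2/2$ of it. Applying this to the items with $\tau_i\ge y$, for every
$y$, gives $\sum_i\tau_i^3=O(s\log(2s))$. No such bound holds for
$\sum_i\tau_i^2$, since for the single test $Q=X$ we have
$\tau_i=\Theta(i^{-1/2})$. To obtain the dependence on $R$, we use noise that
is spread over multiples of $1,1/2,\ldots,1/k$. This improves the bound to
$O(s+s\log(2s)/\log(k+1))$. Real loads leave room for $k=R^{\Omega(1)}$.
Integer loads have to be scaled by $k!$, which leaves room only for
$k=(\log R)^{\Omega(1)}$.

The entropy count is in the spirit of the coin weighing bound of Erd\H{o}s and
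R\'enyi~\cite{ER63}, and passing to a subset of the items is the submodularity
argument of Kaimanovich and Vershik~\cite{KV83}. A related deterministic fact,
due to Goemans, is that a geometrically decreasing sequence of positive subset
sums of $s$ numbers has length $O(s\log s)$; see~\cite{R98}.

\subsubsection{The Algorithms:}
Below the threshold, we estimate the second moment as in~\cite{AMS99}. Above
it, we give the items random levels as in~\cite{FM85,C97} and look for the
highest level that contains a defective item. Ordinary tests spend one test per
level. We pack many levels into each test by adapting the coin weighing
matrices of Lindstr\"om~\cite{L65} and Cantor and Mills~\cite{CM66}, in the
Fourier form of~\cite{B09}. For integer loads we also use a random prime, as
in~\cite{KNW10}.

\section{Definitions and Notation}
We write $[n]=\{1,\ldots,n\}$ and $[0]=\emptyset$, and identify $X$ with $[n]$.
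The notation $[1,R]$ means a real interval, and $\log$ is to base $2$. The
{\it load set} $S$ is either $[1,R]$ for a real $R\ge1$ or $[R]$ for an integer
$R\ge 1$. In both cases
\begin{equation}\label{kappa}
\kappa(S)=\max_{y\in S}\frac{y(R+1-y)}{R}.
\end{equation}
An input is a vector $x\in(S\cup\{0\})^n$. We put $I=\{i:x_i\ne0\}$ and
$d=|I|$.

For an integer $B\ge1$, a {\it $B$-test} is a vector $q\in\{0,\ldots,B\}^n$,
and its answer is the exact value of $\sum_iq_ix_i$. Sum tests are $1$-tests.
A non-adaptive randomized algorithm with $s$ tests knows $n$, $S$ and $B$. It
uses its random seed to choose a matrix $A\in\{0,\ldots,B\}^{s\times n}$, and
computes an integer $D$ from the seed and $Ax$. It {\it $\alpha$-estimates $d$
for loads in $S$} if, for every input, $d\le D\le\alpha d$ with probability at
least $2/3$. A real value in $[d,\alpha d]$ is enough, since it can be rounded
down. Running time is not restricted. Hidden constants depend only on $\alpha$
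and $\epsilon$, and $n$ is assumed large in terms of these two constants. The
parameters $R$ and $B$ are arbitrary.

Random objects are set in bold. We write $\Delta(\bY,\bZ)$ for the total
variation distance between the laws of $\bY$ and $\bZ$. Entropy $H$ and mutual
information $\MI$ use natural logarithms. We need three standard
facts~\cite{CT06}.
\begin{description}
\item[(F1)] (Data processing.) Adding an independent random vector to $\bY$ and
to $\bZ$ does not increase $\Delta(\bY,\bZ)$. Adding to $\bY$ a random vector
independent of $(\bU,\bY)$ does not increase $\MI(\bU;\bY)$.
\item[(F2)] (Pinsker.) If $\bxi$ is a fair bit independent of $\bZ$ and $a$ is
a fixed vector, then $\MI(\bxi;\bZ+\bxi a)\ge\Delta(\bZ,\bZ+a)^2/2$.
\item[(F3)] (Fano.) If $\bU$ is uniform on $k+1$ values and can be guessed from
$\bY$ with error probability at most $1/4$, then
$\MI(\bU;\bY)\ge\frac34\ln(k+1)-\ln2$.
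\end{description}

Let $a_1,\ldots,a_n\in\{-B,\ldots,B\}^s$. Let $\bV$ be a real random variable
with finite support, and let $\bV_1,\ldots,\bV_n$ be independent copies of it.
For $M\subseteq[n]$ and $a\in\mathbb{R}^s$, define
$$\bZ_{\bV}(M)=\sum_{i\in M}\bV_ia_i,\qquad
\tau_{\bV}(M,a)=\Delta\big(\bZ_{\bV}(M),\bZ_{\bV}(M)+a\big).$$
Finally, define
$$\Phi_{\bV}(s)=\max_{a_1,\ldots,a_n\in\{-B,\ldots,B\}^s}\
\sum_{i=1}^n\tau_{\bV}([i-1],a_i)^3.$$

\section{The Lower Bound}
This section proves the following theorem.

\begin{theorem}\label{lower}
Let $\alpha>1$ and $\epsilon>0$ be constants, and let $S$ be a load set with
$\kappa(S)\ge\alpha+\epsilon$. Every non-adaptive randomized algorithm that
$\alpha$-estimates $d$ for loads in $S$ with $B$-tests makes
$$\Omega\left(1+\log n\cdot
\min\left\{1,\frac{\lambda(S)}{\log(B\log n)}\right\}\right)$$
tests. This holds even if the coefficients may be taken from
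$\{-B,\ldots,B\}$.
\end{theorem}

Lemma~\ref{reduction} shows that an algorithm with $s$ tests forces
$\Phi_{\bV}(s)$ to be large. Lemma~\ref{noise} constructs a variable $\bV$ for
which $\Phi_{\bV}(s)$ is small.

\subsection{From an Algorithm to a Sequence of Columns}
A {\it matched pair} consists of two finitely supported nonnegative functions
$\nu_0,\nu_1$ on the positive integers such that
$$\sum_jj\nu_0(j)=\sum_jj\nu_1(j),\qquad
\sum_jj^2\nu_0(j)=\sum_jj^2\nu_1(j),\qquad |\nu_1|>\alpha|\nu_0|,$$
where $|\nu|=\sum_j\nu(j)$.

\begin{lemma}\label{reduction}
For every matched pair there are $c>0$ and $n_0$, depending only on $\alpha$
and the pair, with the following property. Let $u>0$. Suppose that $S$ contains
$uj$ for every $j$ in the support of $\nu_0$ or $\nu_1$, and that $S$ contains
every value of $1+u\bV$. If $n\ge n_0$ and some algorithm $\alpha$-estimates
$d$ for loads in $S$ using $s$ tests with coefficients in $\{-B,\ldots,B\}$,
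then $\Phi_{\bV}(s)\ge c\ln n$.
\end{lemma}

\begin{proof}
Choose constants $0<\gamma<1$ and $\psi$ such that
$$\alpha(3\gamma+|\nu_0|)<\psi<3\gamma+|\nu_1|.$$
Let $n^{-2/3}\le p\le n^{-1/3}$. For $b\in\{0,1\}$, let $\bY^b$ take each value
$j\ge1$ with probability $p\nu_b(j)$, and the value $0$ otherwise. Define a
random input $\bx^b$ as follows, independently for each item $i$.
\begin{enumerate}
\item Put $i$ in one of three disjoint sets $\bM_1,\bM_2,\bM_3$, each with
probability $\gamma p$, or in none of them with probability $1-3\gamma p$.
\item If $i$ is in one of the three sets, give it load $1+u\bV_i$.
\item Otherwise, give it load $u\bY_i^b$, where $\bY_i^b$ is an independent
copy of $\bY^b$.
\end{enumerate}
All nonzero loads belong to $S$.

The number of defective items in $\bx^b$ is binomial with mean
$np(3\gamma+(1-3\gamma p)|\nu_b|)$, and $np\ge n^{1/3}$. By Chebyshev's
inequality, with probability $1-o(1)$ this number is less than $\psi np/\alpha$
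for $b=0$ and greater than $\psi np$ for $b=1$, uniformly in $p$. So the output
exceeds $\psi np$ with probability at most $1/3+o(1)$ for $b=0$, and at least
$2/3-o(1)$ for $b=1$. For a fixed matrix $A$, put
$\Delta_p(A)=\Delta(A\bx^0,A\bx^1)$. Conditioning on the seed, we see that for
$n\ge n_0$ the random matrix $\bA$ of the algorithm satisfies
\begin{equation}\label{far}
\E[\Delta_p(\bA)]\ge1/4.
\end{equation}

Now fix a matrix $A$ with columns $a_1,\ldots,a_n$, and write $\tau$ for
$\tau_{\bV}$. Since the first two moments agree, the polynomial on the left
below vanishes at $z=1$ together with its first two derivatives. Hence
\begin{equation}\label{poly}
\sum_j(\nu_1(j)-\nu_0(j))(z^j-1)=h(z)(z-1)^3
\end{equation}
for a nonzero polynomial $h$. Let $\|h\|$ be the sum of the absolute values of
its coefficients.

Condition on $\bM_l=M_l$ for $l=1,2,3$. Let $P_l$ be the probability mass
function of $\bZ_{\bV}(M_l)$, and let $\bW$ be the sum of these three
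independent vectors. For a vector $a$, let $\sigma$ be the shift
$(\sigma f)(y)=f(y-a)$. Then
\begin{align}
\Delta(\bW+\bY^0a,\bW+\bY^1a)
&=\frac p2\,\big\|h(\sigma)(\sigma-1)^3(P_1*P_2*P_3)\big\|_1\label{r1}\\
&\le\frac p2\,\|h\|\prod_{l=1}^3\|(\sigma-1)P_l\|_1\label{r2}\\
&\le\frac{4p\|h\|}{3}\sum_{l=1}^3\tau(M_l,a)^3.\label{r3}
\end{align}
Equation (\ref{r1}) uses (\ref{poly}) and the fact that the mass function of
$\bW+\bY^ba$ is obtained from that of $\bW$ by applying
$1+p\sum_j\nu_b(j)(\sigma^j-1)$. In (\ref{r2}) we apply one factor $\sigma-1$
to each $P_l$, a standard device (see~\cite{RR15}), and use that shifts
preserve the $\ell_1$ norm and that $\|f*g\|_1\le\|f\|_1\|g\|_1$. Inequality
(\ref{r3}) uses $\|(\sigma-1)P_l\|_1=2\tau(M_l,a)$ and the inequality of
arithmetic and geometric means.

Put $M=M_1\cup M_2\cup M_3$. Under the conditioning,
$$A\bx^b=\sum_{i\in M}a_i+u\Big(\bW+\sum_{i\notin M}\bY_i^ba_i\Big).$$
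Replace $\bY_i^0$ by $\bY_i^1$ for one $i\notin M$ at a time. By (F1), each
replacement changes the law by at most the bound (\ref{r3}) with $a=a_i$. Add
these bounds and average over the three sets, whose law does not depend on $b$.
Since $M_l=M_l\setminus\{i\}$ for $i\notin M$, we obtain
\begin{equation}\label{close}
\Delta_p(A)\le4p\|h\|\,\varphi_A(\gamma p),\quad\mbox{where}\quad
\varphi_A(t)=\sum_{i=1}^n\E\big[\tau(\bM(t)\setminus\{i\},a_i)^3\big]
\end{equation}
and $\bM(t)$ contains each item independently with probability $t$.

Let $\bt_1,\ldots,\bt_n$ be independent and uniform in $[0,1]$. Given
$\bt_i=t$, the set $\{j:\bt_j<\bt_i\}$ has the law of $\bM(t)\setminus\{i\}$.
Therefore
\begin{equation}\label{order}
\int_0^1\varphi_A(t)\,dt
=\E\Big[\sum_{i=1}^n\tau(\{j:\bt_j<\bt_i\},a_i)^3\Big]\le\Phi_{\bV}(s),
\end{equation}
where the inequality follows by sorting the columns according to $\bt_i$.
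Combining (\ref{far}), (\ref{close}) and (\ref{order}),
$$\frac{\ln n}{12}=\int_{n^{-2/3}}^{n^{-1/3}}\frac{dp}{4p}
\le4\|h\|\,\E\Big[\int_0^1\varphi_{\bA}(\gamma p)\,dp\Big]
\le\frac{4\|h\|}{\gamma}\,\Phi_{\bV}(s).$$
The lemma holds with $c=\gamma/(48\|h\|)$.\qed
\end{proof}

\subsection{The Noise}
We begin by bounding the number of columns that add much entropy to the sum of
their predecessors.

\begin{lemma}\label{count}
Let $k\ge1$, let $\bU$ be uniform on $\{0,\ldots,k\}$, and let
$a_1,\ldots,a_n\in\{-B,\ldots,B\}^s$. For $0<\theta\le k$, the number of
indices $i$ with $\MI(\bU_i;\bZ_{\bU}([i]))\ge\theta$ is at most
$$\frac{2s}{\theta}\ln\frac{2Bks}{\theta}.$$
\end{lemma}

\begin{proof}
Let $J$ be the set of these indices and let $N=|J|$. The stated bound is
positive, so we may assume $N\ge1$. Put $\bY_i=\bZ_{\bU}(J\cap[i])$. Then
\begin{align}
N\theta&\le\sum_{i\in J}\MI(\bU_i;\bY_i)\label{c1}\\
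&=\sum_{i\in J}\big(H(\bY_i)-H(\bY_{i-1})\big)=H(\bY_n)\label{c2}\\
&\le s\ln(2BkN)\label{c3}\\
&\le s\ln\frac{4Bks}{e\theta}+\frac{N\theta}{2}.\label{c4}
\end{align}
Inequality (\ref{c1}) is (F1), because $\bZ_{\bU}([i])$ is $\bY_i$ plus the
independent vector $\bZ_{\bU}([i]\setminus J)$. For (\ref{c2}), note that
$H(\bY_i\mid\bU_i)=H(\bY_{i-1})$ when $i\in J$, and that $\bY_i=\bY_{i-1}$ when
$i\notin J$. Inequality (\ref{c3}) holds because each coordinate of $\bY_n$ is
an integer in a fixed interval of length at most $BkN$. Inequality (\ref{c4})
is $\ln y\le y-1$ with $y=N\theta/(2s)$. Rearranging and using $4/e<2$ proves
the lemma.\qed
\end{proof}

The next lemma is the standard estimate behind Mineka's coupling~\cite{M73}.
We include its short proof.

\begin{lemma}\label{mineka}
Let $\bZ$ be a finitely supported random vector with
$\Delta(\bZ,\bZ+a)\le1-\theta$, where $\theta>0$. If $\bW$ is the sum of $m$
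independent copies of $\bZ$, then $\Delta(\bW,\bW+a)\le(m\theta)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $P$ be the mass function of $\bZ$, and put
$\omega(z)=\min\{P(z),P(z+a)\}$. The total mass $\theta'$ of $\omega$ is at
least $\theta$, and $P(z)\ge(\omega(z)+\omega(z-a))/2$. So $\bZ$ can be sampled
in such a way that, with probability $\theta'$, it equals $\bY+\bxi a$, where
$\bY$ has law $\omega/\theta'$ and $\bxi$ is an independent fair bit.

The number $\bN$ of copies that are sampled in this way is binomial with
parameters $m,\theta'$. Condition on everything except the fair bits. Then
$\bW$ is a fixed vector plus $a$ times a sum of $\bN$ fair bits. The distance
between a sum of $N$ fair bits and its shift by $1$ is
$2^{-N}\binom{N}{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. Hence
$$\Delta(\bW,\bW+a)\le\E\big[(\bN+1)^{-1/2}\big]
\le\E\big[(\bN+1)^{-1}\big]^{1/2}\le((m+1)\theta')^{-1/2},$$
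which is at most $(m\theta)^{-1/2}$.\qed
\end{proof}

\begin{lemma}\label{noise}
For every integer $k\ge1$ there is a random variable $\bV$, whose values are
integer multiples of $1/k!$ in $[0,k^6]$, such that
$$\Phi_{\bV}(s)=O\left(s+\frac{s\ln(2Bs)}{\ln(k+1)}\right).$$
The hidden constant is absolute.
\end{lemma}

\begin{proof}
Fix $a_1,\ldots,a_n$. Let $\bxi$ be a fair bit and put
$\tau_i=\tau_{\bxi}([i-1],a_i)$. Let $0<y\le1$. By (F2) and Lemma~\ref{count}
for fair bits with $\theta=y^2/2$, at most $4sy^{-2}\ln(4Bs/y^2)$ indices
satisfy $\tau_i\ge y$. Therefore
\begin{align}
\sum_{i=1}^n\tau_i^{5/2}
&=\int_0^1\frac52\,y^{3/2}\,|\{i:\tau_i\ge y\}|\,dy\notag\\
&\le10s\int_0^1y^{-1/2}\ln\frac{4Bs}{y^2}\,dy
=20s\ln(4Bs)+80s.\label{bits}
\end{align}
For $k<15$, the choice $\bV=\bxi$ now proves the lemma.

Let $k\ge15$, and let $\bU$ be uniform on $\{0,\ldots,k\}$. Define
$$\bV=\bxi+\sum_{j=1}^k\sum_{l=1}^{4k^3}\frac{\bU^{(j,l)}}{j},$$
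where the $\bU^{(j,l)}$ are copies of $\bU$ and all summands are independent.
The values of $\bV$ are multiples of $1/k!$ between $0$ and $1+4k^5\le k^6$.

For an index $i$, write $\bZ=\bZ_{\bU}([i-1])$. Call $i$ {\it hidden} if
$$\Delta(\bZ,\bZ+ja_i)\le1-\frac1{4k}\quad\mbox{for some }j\in[k],$$
and call it {\it exposed} otherwise.

Suppose $i$ is exposed. For $0\le v\le k$, let $P_v$ be the mass function of
$\bZ+va_i$. Then $\sum_z\min\{P_v(z),P_w(z)\}<1/(4k)$ whenever $v\ne w$. Guess
$\bU_i$ from the value $z$ of $\bZ+\bU_ia_i$ by choosing a $w$ that maximizes
$P_w(z)$. At a point $z$ where the guess is $w$, we have
$P_v(z)=\min\{P_v(z),P_w(z)\}$. So, given $\bU_i=v$, each of the $k$ wrong
guesses has probability less than $1/(4k)$. By (F3) and $k+1\ge16$,
$$\MI(\bU_i;\bZ_{\bU}([i]))\ge\tfrac34\ln(k+1)-\ln2\ge\tfrac12\ln(k+1).$$
By Lemma~\ref{count}, the number of exposed indices is at most
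\begin{equation}\label{exposed}
\frac{4s\ln(2Bks)}{\ln(k+1)}\le4s+\frac{4s\ln(2Bs)}{\ln(k+1)}.
\end{equation}
Each of them contributes at most $1$ to $\sum_i\tau_{\bV}([i-1],a_i)^3$.

Suppose $i$ is hidden, with witness $j$. Dividing by $j$ gives
$\Delta(\bZ/j,\bZ/j+a_i)\le1-1/(4k)$. The vector $\bZ_{\bV}([i-1])$ is a sum of
$4k^3$ independent copies of $\bZ/j$ and a further independent vector. By
Lemma~\ref{mineka} and (F1), $\tau_{\bV}([i-1],a_i)\le1/k$. The same vector
also has $\bZ_{\bxi}([i-1])$ as an independent summand, so
$\tau_{\bV}([i-1],a_i)\le\tau_i$. Together these give
$$\tau_{\bV}([i-1],a_i)^3\le k^{-1/2}\tau_i^{5/2}.$$
By (\ref{bits}) and $\sqrt k\ge\ln(k+1)$, the hidden indices contribute
$O(s\ln(2Bs)/\ln(k+1))$ in total. Adding (\ref{exposed}) completes the
proof.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
We first choose two loads $\mu$ and $R_0$ that depend only on $\alpha$,
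$\epsilon$ and the type of the load set. For real loads, let $R_0>1$ be a
rational number with $\alpha<\kappa([1,R_0])\le\alpha+\epsilon$, and let
$\mu=(R_0+1)/2$. For integer loads, let $R_0$ be the least integer with
$\kappa([R_0])>\alpha$, so that $R_0\ge3$, and let
$\mu=\lfloor(R_0+1)/2\rfloor$. In both cases $1<\mu<R_0\le R$. The positive
numbers
$$w_1=\frac{\mu(R_0-\mu)}{R_0-1},\qquad w_2=\frac{\mu(\mu-1)}{R_0(R_0-1)}$$
satisfy
$$w_1+w_2R_0=\mu,\qquad w_1+w_2R_0^2=\mu^2,\qquad
w_1+w_2=\frac{\mu(R_0+1-\mu)}{R_0}>\alpha.$$
Let $N$ be the least common denominator of $\mu$ and $R_0$. Let $\nu_0$ have
mass $1$ at $N\mu$, and let $\nu_1$ have mass $w_1$ at $N$ and mass $w_2$ at
$NR_0$. This is a matched pair.

Next we choose $u$ and $k$.
\begin{itemize}
\item For real loads, let $u=1/N$, and let $k$ be the largest integer with
$1+uk^6\le R$. Since $R_0-1$ is a positive multiple of $u$, we have $k\ge1$.
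By maximality, $R<1+(k+1)^6$.
\item For integer loads, $N=1$. Let $k\ge1$ be the largest integer with
$R_0\,k!\,k^6\le R$, and let $u=k!$. By maximality, $R<R_0(k+1)^{k+7}$.
\end{itemize}
In both cases $\ln(k+1)=\Omega(\lambda(S))$. Let $\bV$ be the variable of
Lemma~\ref{noise}. The loads $uN$, $uN\mu$, $uNR_0$ and all values of $1+u\bV$
lie in $[1,R]$, and in the second case they are integers. So they belong
to~$S$.

If the algorithm makes $s$ tests, Lemmas~\ref{reduction} and~\ref{noise} give
$$s\left(1+\frac{\ln(2Bs)}{\lambda(S)}\right)=\Omega(\log n).$$
Here $s\ge1$, because the algorithm distinguishes $d=0$ from $d=1$. If
$s\ge\log n$, we are done. Otherwise $\ln(2Bs)=O(\log(B\log n))$, and the
theorem follows by solving for $s$.\qed
\end{proof}

\section{The Upper Bound}
We now show that both the threshold and the bound in Theorem~\ref{lower} are
best possible.

\begin{theorem}\label{upper}
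Let $\alpha>1$ and $\epsilon>0$ be constants, and let $S$ be a load set. There
are non-adaptive randomized algorithms that $\alpha$-estimate $d$ for loads in
$S$ with
\begin{enumerate}
\item $O(1)$ sum tests, if $\kappa(S)\le\alpha-\epsilon$;
\item $O\big(1+\log n\cdot\min\{1,\lambda(S)/\log(B\log n)\}\big)$ $B$-tests,
for every $S$ and $B$.
\end{enumerate}
\end{theorem}

The second algorithm uses the following variant of the coin weighing
construction of~\cite{L65,CM66,B09}.

\begin{lemma}\label{blocks}
Let $r\ge1$, $s=2^r$ and $C=B\,2^{\lceil r/2\rceil-1}$. There are vectors
$f_{t,c}\in\{0,\ldots,B\}^s$, for $t\in[s/2]$ and $c\in[C]$, and linear maps
$\Lambda_t:\mathbb{R}^s\to\mathbb{R}$ such that $\Lambda_t(f_{t,c})=c$, and
$\Lambda_t(f_{t',c})=0$ whenever $t'<t$.
\end{lemma}

\begin{proof}
Index the coordinates by $z\in\{0,1\}^r$. Let $T_1,\ldots,T_{s/2}$ be distinct
subsets of $[r]$ of size at least $r/2$, listed in nondecreasing order of size.
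Define
$$\Lambda_t(y)=2^{|T_t|-r}\sum_z(-1)^{\sum_{j\in T_t}z_j}\,y_z.$$
There are $2^{|T_t|-1}\ge C/B$ strings of even weight in $\{0,1\}^{T_t}$.
Assign them values in $\{0,\ldots,B\}$ that add up to $c$, and assign $0$ to
the strings of odd weight. Let $f_{t,c}(z)$ be the value assigned to the
restriction of $z$ to $T_t$. Then $\Lambda_t(f_{t,c})=c$.

If $t'<t$, there is $j\in T_t\setminus T_{t'}$. Flipping $z_j$ preserves
$f_{t',c}(z)$ and reverses its sign in the sum. Hence
$\Lambda_t(f_{t',c})=0$.\qed
\end{proof}

We turn to the proof of Theorem~\ref{upper}.

\begin{proof}
{\it Part 1.} Since $\kappa(S)\ge R/4$, we have $R\le4\alpha$. Put
$F_1=\sum_ix_i$ and $F_2=\sum_ix_i^2$. Every $y\in S$ satisfies
$y(R+1-y)\ge R$, so by (\ref{kappa}),
\begin{equation}\label{quad}
d\le\frac{(R+1)F_1-F_2}{R}\le\kappa(S)\,d.
\end{equation}
The test $X$ returns $F_1$. For a uniformly random set $\bQ$, the quantity
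$2\sum_{i\in\bQ}x_i-F_1$ is a sum of the loads with independent random signs.
Its square has mean $F_2$ and variance at most $2F_2^2$~\cite{AMS99}.

Let $\eta=\epsilon/(1+\alpha)$, and average $\lceil6R^2/\eta^2\rceil$
independent such squares. By Chebyshev's inequality, with probability at least
$2/3$ the average differs from $F_2$ by at most $\eta F_2/R\le\eta Rd$.
Substituting it for $F_2$ in (\ref{quad}) gives a number between $(1-\eta)d$
and $(\alpha-\epsilon+\eta)d=(1-\eta)\alpha d$. Return this number divided by
$1-\eta$.

\medskip
{\it Part 2.} Define
$$\beta=\alpha^{1/3},\quad
\zeta=\min\left\{2^{-1/\beta}-\tfrac12,\ \tfrac12-2^{-\beta}\right\},\quad
\eta=\frac\zeta8,\quad G=\left\lceil\frac{2\beta^2R}{\eta}\right\rceil.$$
For real loads, let $K=G$. For integer loads, let ${\cal P}$ be the set of the
first $\lceil(\log G)/\eta\rceil$ primes, and let $K$ be the largest of them.
The $i$th prime is $O(i^2)$, so in both cases $1\le\log K=O(\lambda(S))$.

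The {\it levels} are the integers from $\ell_0=\lfloor\log_\beta\eta\rfloor$ to
$\lfloor\log_\beta(n/\eta)\rfloor$. Their number is $L=\Theta(\log n)$. Let
$s\ge2$ be the least power of two with
$$s\ge\min\left\{2L,\ \frac{16L\log K}{\log(2BL)}\right\}.$$
Then $s$ is within the bound of the theorem. Apply Lemma~\ref{blocks}, and put
$m=1+\lfloor\log_KC\rfloor$.

We claim that $ms/2\ge L$. This is clear if $s\ge2L$. Otherwise
$s\ge16L\log K/\log(2BL)$. In that case $B^4s^2\ge2BL$: this is immediate for
$B\ge L$, and for $B<L$ it follows from $s\ge16L/\log(2L^2)\ge\sqrt{2L}$. Since
$2C\ge B\sqrt s$, we get
$$m\ge\frac{1+\log_KC}{2}\ge\frac{\log(B\sqrt s)}{2\log K}
\ge\frac{\log(2BL)}{8\log K},$$
which proves the claim. So every level has a unique representation
$\ell_0+(t-1)m+j$, with {\it block} $t\in[s/2]$ and {\it position} $0\le j<m$.

Consider the following procedure, which makes $s$ tests.
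\begin{enumerate}
\item For each item $i$, draw an independent exponential variable $\brho_i$ of
mean $1$, and put $\blev_i=\lfloor\log_\beta(1/\brho_i)\rfloor$. For integer
loads, also draw an independent uniform prime $\bP\in{\cal P}$.
\item If $\blev_i$ is a level with block $t$ and position $j$, give item $i$
the column $f_{t,c}$, where $c=K^j$ for real loads and $c=\bP^{m-1-j}$ for
integer loads. Note that $c\le K^{m-1}\le C$. If $\blev_i$ is not a level, give
item $i$ the zero column.
\item Make the tests, and let $\by$ be the vector of answers. Let $t$ be the
largest index with $\Lambda_t(\by)\ne0$. If there is none, return $0$.
\item For real loads, let $j=\lfloor\log_K\Lambda_t(\by)\rfloor$. For integer
loads, let $j$ be such that $\bP^{m-1-j}$ is the largest power of $\bP$ that
divides $\Lambda_t(\by)$.
\item Put $\ell=\ell_0+(t-1)m+j$ and return $\beta^{\ell+2}\ln2$.
\end{enumerate}
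By Lemma~\ref{blocks}, the index $t$ in Step~3 is the last block that contains
a defective item. Moreover, $\Lambda_t(\by)$ is the sum, over the defective
items in that block, of the load times the number $c$ from Step~2. In
particular, the procedure returns $0$ if $d=0$.

Assume $d\ge1$. Put $\brho=\min_{i\in I}\brho_i$ and
$\blev=\max_{i\in I}\blev_i=\lfloor\log_\beta(1/\brho)\rfloor$. The variable
$d\brho$ is exponential with mean $1$. We show that Step~5 finds $\ell=\blev$
with probability at least $1-4\eta$.

First, $\eta/n\le\brho\le1/\eta$ with probability at least $1-2\eta$, and then
$\blev$ is a level. Second, let
$$\bW=\sum_{i\in I}x_i\,\beta^{2(\blev_i-\blev)}
\le\beta^2R\sum_{i\in I}(\brho/\brho_i)^2.$$
Given $\brho=\rho$ and the item that attains the minimum, each other
$\brho_i-\rho$ with $i\in I$ is exponential with mean $1$. So the conditional
expectation of $(\brho/\brho_i)^2$ is at most
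$\int_0^\infty\rho^2(\rho+v)^{-2}dv=\rho$. Since $\E[\brho]=1/d$, we get
$\E[\bW]\le2\beta^2R$. Hence $\bW<G$ with probability at least $1-\eta$.

Suppose that both events hold. Then the index $t$ in Step~3 is the block of
$\blev$. Let $j$ be the position of $\blev$.
\begin{itemize}
\item For real loads, $K=G\ge\beta^2$ gives
$K^j\le\Lambda_t(\by)\le K^j\bW<K^{j+1}$. So Step~4 finds $j$.
\item For integer loads, let $\bW_0$ be the total load at level $\blev$. Then
$\Lambda_t(\by)\equiv\bW_0\bP^{m-1-j}\pmod{\bP^{m-j}}$. So Step~4 finds $j$
unless $\bP$ divides $\bW_0$. The integer $\bW_0$ does not depend on $\bP$, and
$1\le\bW_0\le\bW<G$, so it has at most $\log G$ prime divisors. The probability
that $\bP$ is one of them is at most $\eta$.
\end{itemize}

When $\ell=\blev$, the returned value lies between $\beta\ln2/\brho$ and
$\beta^2\ln2/\brho$. It is then at least $d$ unless $d\brho>\beta\ln2$, an
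event of probability $2^{-\beta}\le1/2-\zeta$. It is at most $\alpha d$ unless
$d\brho<(\ln2)/\beta$, an event of probability $1-2^{-1/\beta}\le1/2-\zeta$.
So the procedure returns a value below $d$ with probability at most
$1/2-\zeta+4\eta=1/2-\zeta/2$, and the same bound holds for a value above
$\alpha d$. By Chebyshev's inequality, the median of $O(1/\zeta^2)$ independent
runs, all made in parallel, lies in $[d,\alpha d]$ with probability at least
$2/3$.\qed
\end{proof}

\section{Conclusion}
Theorems~\ref{lower} and~\ref{upper} determine, up to a constant factor, the
number of non-adaptive sum tests needed for constant-factor estimation whenever
$\kappa(S)$ is bounded away from $\alpha$. The $\Omega(\log n)$ bound for
ordinary tests extends to sum tests exactly when $R\ge(\log n)^{\Omega(1)}$ for
real loads, and exactly when $\log R\ge(\log n)^{\Omega(1)}$ for integer loads.
For a fixed load set with $\kappa(S)\ne\alpha$, the complexity is either $O(1)$
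or $\Theta(\log n/\log\log n)$.

The case $\kappa(S)=\alpha$ remains open. An example is $\alpha=2$ with loads
in $\{1,\ldots,6\}$, where Theorem~\ref{upper} gives $O(\log n/\log\log n)$
tests and Theorem~\ref{lower} does not apply. It would also be interesting to
find the dependence on the estimation factor and on the failure probability
when they are not constant.

\end{document}
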